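# On the batch size of heavy ball momentum when minibatches are reused

Claude

*Autonomous unpublished manuscript*

**Abstract.** On least squares problems, minibatch heavy ball momentum is accelerated only if its batches are large. Existing analyses of this threshold draw a new batch at every iteration. We ask what happens when each batch is kept for $\tau$ iterations on average. For consistent problems with condition number $\kappa$, the critical batch size turns out to be $d_\lambda\sqrt\kappa/\tau$ up to a logarithmic factor, where $d_\lambda$ is the effective dimension at the ridge parameter $\lambda=\lambda_{\max}/\tau^2$. The upper bound holds for every matrix. The lower bound holds for a matrix with any given spectrum, whatever the step-size, momentum and sampling probabilities. Old batches can therefore be better than new ones at equal cost per iteration. On some problems in dimension $d$, fresh batches and a single permanent batch both need order $d$ rows, while reused batches need about $\sqrt d$. The proof rests on an exact identity for a discrete adiabatic invariant.

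## 1 Introduction

Taking several steps on the same minibatch is a common way to save on data movement. It is usually seen as a compromise, since a fresh batch carries new information and an old one does not. Momentum complicates this picture. A heavy ball oscillates stably on a fixed quadratic of moderate curvature, and what excites it is *changing* the quadratic. We quantify this effect for least squares.

Let $A$ be an $n\times d$ matrix with rows $a_j^T$, let $H=A^TA$ be invertible, and consider
$$\min_x \tfrac12\|Ax-b\|^2,\qquad b=Ax^*.$$
Write $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\bar\kappa=\lambda_{\rm ave}/\lambda_{\min}$ for the ordinary and smoothed condition numbers of $H$. Polyak's heavy ball momentum (HBM) [18] converges at a rate $1-c/\sqrt\kappa$ but touches every row at every step. Its minibatch version starts from $x_1=x_0$ and iterates
$$x_{k+1}=x_k-\frac\alpha B\sum_{j\in S_k}\frac{a_j(a_j^Tx_k-b_j)}{p_j}+\beta(x_k-x_{k-1}).\tag{1.1}$$
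A batch $S$ consists of $B$ independent indices with law $(p_j)$. The stochastic gradient equals $M_{S_k}(x_k-x^*)$, where
$$M_S=\frac1B\sum_{j\in S}p_j^{-1}a_ja_j^T .$$

Bollapragada, Chen and Ward [6] proved that, with independent batches and row-norm sampling, (1.1) is accelerated once $B\gtrsim d\log(d)\bar\kappa\sqrt\kappa$. Other work places the threshold at $d\bar\kappa/\sqrt\kappa$ [15, 17]. At that batch size, the method uses as many row products as randomized Kaczmarz (RK) [20].

We keep (1.1) and change only how long a batch is used. Given $\tau\ge1$, and independently at each step,
$$S_{k+1}=\begin{cases}\text{a fresh batch}&\text{with probability }1/\tau,\\ S_k&\text{otherwise.}\end{cases}\tag{1.2}$$
We call (1.1)–(1.2) *Reuse-HBM*. The holding time determines a ridge parameter and an effective dimension,
$$\lambda=\frac{\lambda_{\max}}{\tau^2},\qquad d_\lambda=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\lambda}.$$

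**Assumption 1.1.** For some $\eta\ge1$ and all $j$, $\ \eta p_j\ge a_j^T(H+\lambda I)^{-1}a_j/d_\lambda$.

**Remark 1.2.** The numerators are the ridge leverage scores [2]. For bounded $\tau$, this is the row-norm assumption of [6] up to a constant. Uniform sampling satisfies it with $\eta$ equal to the ratio of the largest score to the average score.

### 1.1 Contributions

Let $\tau_i=\sqrt{\lambda_{\max}/\lambda_i}$. Up to a constant, this is the period with which HBM oscillates along the $i$th eigenvector of $H$. Define
$$B_\tau=\frac{\sqrt\kappa}{\tau}\,d_\lambda=\sqrt\kappa\,\sum_{i=1}^d\frac{\tau}{\tau^2+\tau_i^2}.\tag{1.3}$$
Stated informally, our result is that $B_\tau$ is the critical batch size.

**Theorem 1.3.** *Let $2\le\tau\le\sqrt\kappa$.*

1. *For every $A$, under Assumption 1.1, Reuse-HBM converges at a rate $1-c/\sqrt\kappa$ if $B\gtrsim\eta B_\tau\log(d\kappa)$. The parameters $\alpha,\beta$ are constant and do not depend on $\tau$.*
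2. *For every spectrum with $\kappa$ large and $d_\lambda\ge2$, there is a matrix on which such a rate requires $B\gtrsim B_\tau$, for all $\alpha$, $\beta$ and $(p_j)$.*

The precise statements are Theorem 3.3, Corollary 3.4 and Theorem 3.6.

**Remark 1.4.** In (1.3), each eigenvalue contributes a peak at its own period. Reuse is harmful to the modes slower than $\tau$ and helpful to the faster ones. The endpoints are $B_2\asymp d\bar\kappa/\sqrt\kappa$, as for fresh batches, and $B_{\sqrt\kappa}\asymp d$, as for one permanent batch. In between, $B_\tau$ can be polynomially smaller or polynomially larger than both (Section 4).

### 1.2 Literature review

Table 1 compares guarantees on a problem with a few large eigenvalues.

**Table 1.** Here $\ell\ge 2$ eigenvalues equal $\lambda_{\max}$, the rest equal $\lambda_{\min}$, and $\kappa\ge4d/\ell$. Logarithms and $\eta$ are omitted.

| Method | Iterations | Rows per iteration | Rows drawn |
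|---|---|---|---|
| RK [20] | $\ell\kappa$ | $1$ | $\ell\kappa$ |
| Accelerated SGD [12] | $\sqrt{\ell d\kappa}$ | $1$ | $\sqrt{\ell d\kappa}$ |
| HBM, fresh batches, bound of [6] | $\sqrt\kappa$ | $\ell\kappa^{3/2}$ | $\ell\kappa^2$ |
| HBM, fresh batches, threshold [15, 17] | $\sqrt\kappa$ | $\ell\sqrt\kappa$ | $\ell\kappa$ |
| HBM, one permanent batch | $\sqrt\kappa$ | $d$ | $d$ |
| Reuse-HBM (this paper) | $\sqrt\kappa$ | $\sqrt{\ell d}$ | $d$ |

**Fresh batches.** Kidambi et al. [14] gave problems on which HBM with $B=1$ is no faster than SGD. Lee et al. [15] located the threshold for a class of random matrices. Garg and Dereziński [11] developed a general theory of how the speedup from classical momentum grows with $B$. Morwani et al. [17] proved a lower bound for consistent linear regression: below $\operatorname{tr}(H)\sqrt\kappa/\lambda_{\max}=d\bar\kappa/\sqrt\kappa$, HBM cannot improve on the scaling of SGD. Theorem 1.3 shows that this barrier depends on the batches being independent.

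**Reused batches.** Reuse was proposed as minibatch persistency [10] and data echoing [8]. Agarwal et al. [1] showed that, for convex losses, it improves the optimization error obtained from a given number of fresh batches. Our comparison is stricter, since a step on an old batch is charged as much as a step on a new one. The sampler (1.2) also appears in Li's study of exit times [16]. Banman et al. [3] observed that correlated data can destabilize momentum by parametric resonance. Shaw and Whalley [19] study momentum when the whole data set is reused in epochs. We know of no earlier bound on the critical batch size as a function of the holding time.

**Other accelerated row methods.** One can also change the update, by adding sequences [12] or by solving regularized block subproblems [9]. The methods of [9] are insensitive to large outlying eigenvalues. Our lower bound does not apply to such methods, and we do not claim that Reuse-HBM outperforms them.

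### 1.3 Notation

The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d$. Norms without a subscript are Euclidean or operator norms. The symbols $\lesssim$ and $\asymp$ hide absolute constants and refer to the semidefinite order for matrices. We assume $2\le\tau\le\sqrt\kappa$ and put
$$h=1/\tau,\qquad q=1-h,\qquad \rho=\sqrt q .$$
The holding time $T\ge1$ of a batch satisfies $\mathbb P(T\ge j)=q^{j-1}$ and is independent of the batch.

## 2 Preliminaries

### 2.1 Heavy ball momentum on a fixed batch

Holding times are unbounded, so a very unlikely batch with very large curvature can dominate the moments of the error. We therefore state mean-square bounds, both upper and lower, for the *capped* iteration. This uses the matrix $\widehat M_S$ obtained from $M_S$ by lowering all eigenvalues above $2\lambda_{\max}$ to $2\lambda_{\max}$. Corollary 3.4 removes the cap.

The rescaled errors $y_k=\beta^{-k/2}(x_k-x^*)$ satisfy
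$$y_{k+1}=(2I-G_k)y_k-y_{k-1},\qquad G_k=\beta^{-1/2}\big(\alpha\widehat M_{S_k}-(1-\sqrt\beta)^2I\big).\tag{2.1}$$
Fix a symmetric $G$, and let $Y_G$ be the transition matrix of (2.1) with $G_k=G$. For a state $\xi=(y_1,y_0)$, write $w=(y_1+y_0)/2$ and $v=y_1-y_0$. Along an eigenvector of $G$ with eigenvalue $g=2-2\cos\vartheta$, in the coordinates $(w,v)$,
$$Y_G^t=\cos(t\vartheta)\,I+\frac{\sin t\vartheta}{\sin\vartheta}\begin{bmatrix}0&1-g/4\\-g&0\end{bmatrix}.\tag{2.2}$$
For any function $f$, the matrix $Y_G$ conserves the form
$$\langle v,f(G)v\rangle+\langle y_1,Gf(G)y_0\rangle=\langle v,(I-G/4)f(G)v\rangle+\langle w,Gf(G)w\rangle.\tag{2.3}$$

### 2.2 An invariant adapted to the holding time

Taking $f=1$ in (2.3) gives the energy. Classical mechanics suggests using instead the *action*, energy divided by frequency, which is the adiabatic invariant of an oscillator. We need a version whose frequency is cut off at $h$ and which is built from resolvents.

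Call $G$ *admissible* if $-(h^2/16)I\preceq G\preceq2I$. Let $\mu$ be the probability measure with mass $hq^n/2$ at each of the points $\pm q^{n+1/2}$, $n\ge0$. For $r$ in its support, set
$$R_r=\big((1-r)^2I+rG\big)^{-1},\qquad u_r^+=R_r(y_1-ry_0),\qquad u_r^-=R_r(y_0-ry_1).$$
Let $Q_G$ be the form (2.3) with $f(G)=\int R_r\,d\mu$. We also use
$$N_G=G+h^2I,\qquad\|\xi\|_G^2=\langle v,N_G^{-1/2}v\rangle+\langle w,N_G^{1/2}w\rangle .$$

The eigenvalues of $Y_G^{\pm1}$ have modulus at most $e^{h/4}$, and $|r|\le e^{-h/2}$. Hence, for the two-sided trajectory $(y_j)_{j\in\mathbb Z}$ of $Y_G$ through $\xi$,
$$u_r^+=\sum_{i\ge1}r^{i-1}y_i,\qquad u_r^-=\sum_{j\le0}r^{-j}y_j .\tag{2.4}$$
To check this, apply $R_r^{-1}$ to the sums, which then telescope.

**Lemma 2.1.** *Let $G$ be admissible.*

*(a) We have $0\prec R_r\lesssim N_G^{-1}$, $\ \int(1-r)^{-2}d\mu\lesssim\tau$, and $\int\|N_G^{1/2}u_r^\pm\|^2d\mu\lesssim\|\xi\|_G^2$.*

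*(b) If $G\succeq0$, then $Q_G(\xi)\asymp\langle v,N_G^{-1/2}v\rangle+\langle w,GN_G^{-1/2}w\rangle$ and $\int\|G^{1/2}u_r^\pm\|^2d\mu\lesssim Q_G(\xi)$.*

*(c) For $t\ge0$ and $z\in\mathbb R^d$,*
$$\|Y_G^t\xi\|_G^2\lesssim e^{3ht/4}\|\xi\|_G^2,\qquad \|Y_G^t(z,z)-(z,z)\|_G^2\lesssim e^{3ht/4}\,\tau\|N_G^{-1/2}Gz\|^2 .$$

*Proof.* By diagonalizing $G$, we may take it to be a scalar $g$. Put $\omega=\sqrt{g+h^2}\in[h/2,2]$. Since $1-r\ge h/2$, considering $r<0$, $0\le r\le\frac12$ and $r>\frac12$ in turn gives
$$(1-r)^2+rg\asymp(1-r)^2+\omega^2 .$$

For $1-\rho\le t<1$, choose $n\ge1$ with $q^{n-1/2}\ge1-t>q^{n+1/2}$. Then $(1-t)^2\le q^n\le(1-t)^{2/3}$, so
$$\mu\{1-r\le t\}=(1-q^n)/2\in[t/3,\,t].$$
The upper bound holds trivially for all other $t>0$. Integrating it, and using the lower bound at $t=\min\{2\omega,\frac12\}$, we obtain
$$\int\frac{d\mu}{(1-r)^2+\omega^2}\asymp\frac1\omega .$$
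Thus $\int R_r\,d\mu\asymp1/\omega$. Since $u_r^\pm=R_r\big((1-r)w\pm\frac{1+r}2v\big)$, we also have $\int|u_r^\pm|^2d\mu\lesssim w^2/\omega+v^2/\omega^3$. Parts (a) and (b) follow.

For (c), suppose first that $g\ge h^2$. The conserved energy is then comparable to $\omega\|\xi\|_G^2$, so $\|Y_G^t\|_G\lesssim1$. Also $\|(z,z)\|_G^2=\omega z^2\lesssim\tau g^2z^2/\omega^2$. This gives both claims.

If $g<h^2$, then $\omega\asymp h$, and the off-diagonal matrix in (2.2) has $\|\cdot\|_G$-norm $O(h)$. Therefore $\|Y_G^t\|_G\lesssim(1+ht)e^{ht/4}$, which gives the first claim. For the second, write $Y_G^t-I=\sum_{j<t}Y_G^j(Y_G-I)$ and use $\|(Y_G-I)(z,z)\|_G\lesssim|gz|/\sqrt\omega$. ∎

### 2.3 Concentration of a single batch

**Proposition 2.2** (matrix Bernstein [21, Theorem 6.1.1]). *Let $X$ be a sum of independent, mean-zero, symmetric $d\times d$ matrices of norm at most $L$, with $\|\mathbb EX^2\|\le\nu$. Then*
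$$\mathbb P(\|X\|\ge t)\le2d\exp\Big(-\frac{t^2/2}{\nu+Lt/3}\Big).$$

**Lemma 2.3.** *Let $\sigma^2=\eta d_\lambda/B\le1/\log(2d)$ and $X=(H+\lambda I)^{-1/2}(M_S-H)(H+\lambda I)^{-1/2}$. Under Assumption 1.1,*
$$\mathbb E\big[(M_S-H)(H+\lambda I)^{-1}(M_S-H)\big]\preceq\sigma^2H,$$
$$\mathbb E\|X\|^2\lesssim\sigma^2\log(2d),\qquad\mathbb P(\|X\|>\tfrac12)\le2d\,e^{-1/(10\sigma^2)} .$$

*Proof.* By independence, the first expectation is at most
$$B^{-1}\sum_jp_j^{-1}\big(a_j^T(H+\lambda I)^{-1}a_j\big)a_ja_j^T\preceq\sigma^2H.$$
In particular $\|\mathbb EX^2\|\le\sigma^2$. Each summand of $X$ is a difference of two positive semidefinite matrices of norm at most $\sigma^2$. Apply Proposition 2.2 with $L=\nu=\sigma^2$, and integrate the tail for the second moment. ∎

## 3 Main results

The argument of [6] treats each step as a small perturbation of a deterministic step. A whole holding period is not such a perturbation, because the fast modes can drift completely out of phase. We show that the expected action nevertheless changes only at second order.

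Let $G$ and $\bar G\succeq0$ be admissible. Put $W=G-\bar G$, $N=N_{\bar G}$, $Q=Q_{\bar G}$ and $\xi_t=Y_G^t\xi$. Bars on $R_r$ and $u_r^\pm$ mean that they are computed with $\bar G$. Define
$$\Lambda(\xi)=\frac h{4\rho}\Big(\langle u_\rho^+,Wu_\rho^+\rangle-\langle u_{-\rho}^+,Wu_{-\rho}^+\rangle\Big)-\int\langle u_{qr}^+,Wu_r^-\rangle\,d\mu,$$
$$D(\xi)=\int r\,\langle Wu_r^+,\bar R_rWu_r^-\rangle\,d\mu .$$

**Lemma 3.1.** $\ \mathbb E_T\,Q(\xi_T)=Q(\xi)-\Lambda(\xi)+D(\xi)-\mathbb E_TD(\xi_T)$.

*Proof.* Expanding and using $(1-r)^2R_r=I-rGR_r$ gives
$$r\big(\langle v,R_rv\rangle+\langle y_1,GR_ry_0\rangle\big)=\langle y_1,y_0\rangle-\langle y_1-ry_0,R_r(y_0-ry_1)\rangle .$$
Subtract the same identity for $\bar G$, and use $\bar R_r-R_r=rR_rWR_r+r^2R_rW\bar R_rWR_r$. Dividing by $r$ and integrating yields
$$Q_G-Q=F+D,\qquad F(\xi)=\int\langle u_r^+,Wu_r^-\rangle\,d\mu .$$
Since $Q_G(\xi_T)=Q_G(\xi)$, it remains to prove that $\mathbb E_TF(\xi_T)-F(\xi)=\Lambda(\xi)$.

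By (2.4),
$$F(\xi_t)=\sum_{j\le t<i}m_{i-j-1}\langle y_i,Wy_j\rangle,\qquad m_l=\int r^l\,d\mu=\begin{cases}h\rho^l/(1-q^{l+1}),&l\text{ even},\\0,&l\text{ odd}.\end{cases}$$
All sums below converge absolutely, since $\|y_j\|=O((1+|j|)e^{h|j|/4})$. We compute the coefficient of $\langle y_i,Wy_j\rangle$ in $\mathbb E_TF(\xi_T)-F(\xi)$.

If $j\le0<i$, the coefficient is $-q^{i-1}m_{i-j-1}$. These terms sum to $-\int\langle u_{qr}^+,Wu_r^-\rangle d\mu$.

If $1\le j<i$, the coefficient is $(q^{j-1}-q^{i-1})m_{i-j-1}$. This equals $h\rho^{i+j-3}$ when $i-j$ is odd and is zero otherwise. These terms sum to the first part of $\Lambda$. ∎

The measure $\mu$ was chosen to make the last coefficient factor in $i$ and $j$. This is a discrete relative of the rank-one commutator identity for $\tanh$ [13]. As a result, the first-order term $\Lambda$ involves only resolvents applied to the initial state, and these are stable under perturbation of $G$.

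Let $\bar\Lambda_W$ be $\Lambda$ with each $u$ replaced by $\bar u$. It is *linear* in $W$. Let $z$ be the projection of $w$ onto the eigenvectors of $\bar G$ with eigenvalue at most $h^2$, and set
$$\delta=\|N^{-1/2}WN^{-1/2}\|,\qquad V_W(\xi)=\tau\|N^{-1/2}Wz\|^2+\sum_\pm\int\|N^{-1/2}W\bar u_r^\pm\|^2d\mu .$$
By Lemma 2.1(b),
$$\|\xi-(z,z)\|_{\bar G}^2+\tau\langle z,\bar Gz\rangle\lesssim Q(\xi).\tag{3.1}$$

**Lemma 3.2.** *If $\delta\le\frac12$, then*
$$\big|\mathbb E_TQ(\xi_T)-Q(\xi)+\bar\Lambda_W(\xi)\big|\lesssim\delta^2Q(\xi)+V_W(\xi).$$
*Moreover, $Q(\xi_t)\lesssim Q(\xi)+V_W(\xi)$ for $t\le\tau$.*

*Proof.* We have $N_G\asymp N$. The square root is operator monotone, so $\|\cdot\|_G\asymp\|\cdot\|_{\bar G}$.

We first compare $\Lambda$ with $\bar\Lambda_W$. From $u_r^\pm-\bar u_r^\pm=-rR_rW\bar u_r^\pm$ and Lemma 2.1(a),
$$\|N^{1/2}(u_r^\pm-\bar u_r^\pm)\|\lesssim\|N^{-1/2}W\bar u_r^\pm\|.$$
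For any two of these vectors, $u$ and $u'$,
$$\langle u,Wu'\rangle-\langle\bar u,W\bar u'\rangle=\langle u-\bar u,W\bar u'\rangle+\langle W\bar u,u'-\bar u'\rangle+\langle u-\bar u,W(u'-\bar u')\rangle .$$
Each term on the right is $O(\|N^{-1/2}W\bar u\|\,\|N^{-1/2}W\bar u'\|)$. Since $h/(4\rho)\le\mu\{\rho\}$ and $\mu\{r\}\le2\mu\{qr\}$, it follows that $|\Lambda-\bar\Lambda_W|\lesssim V_W$.

Next we bound $D(\xi_t)$. Put $E=Q(\xi)+V_W(\xi)$. Writing $Gz=\bar Gz+Wz$ and using (3.1) gives $\tau\|N_G^{-1/2}Gz\|^2\lesssim E$. Lemma 2.1(c) and (3.1) then give
$$\|\xi_t-(z,z)\|_G^2\lesssim e^{3ht/4}E.\tag{3.2}$$
This proves the last assertion of the lemma, because $Q(z,z)\le Q(\xi)$ and $Q\lesssim\|\cdot\|_{\bar G}^2$.

By linearity, $u_r^\pm(\xi_t)=z/(1-r)+\tilde u_r^\pm$, where
$$\tilde u_r^\pm=u_r^\pm\big(\xi_t-(z,z)\big)-\frac r{1-r}R_rGz .$$
Lemma 2.1(a) and (3.2) show that $\int\|N^{1/2}\tilde u_r^\pm\|^2d\mu\lesssim e^{3ht/4}E$. Since $\bar R_r\lesssim N^{-1}$,
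$$|D(\xi_t)|\lesssim\sum_\pm\int\|N^{-1/2}Wu_r^\pm(\xi_t)\|^2d\mu\lesssim\tau\|N^{-1/2}Wz\|^2+\delta^2e^{3ht/4}E .$$
Finally, $\mathbb Ee^{3hT/4}\lesssim1$, and Lemma 3.1 completes the proof. ∎

We can now prove the upper bound.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $2\le\tau\le\sqrt\kappa$ and $0<\theta<1$, and suppose Assumption 1.1 holds. Take*
$$\alpha=\frac1{2\lambda_{\max}},\qquad\sqrt\beta=e^{-1/(5\sqrt\kappa)},\qquad B\ge C_0\,\eta\,\big(\theta^{-1}B_\tau\log(2d)+d_\lambda\log\kappa\big).$$
*Then the capped Reuse-HBM iterates satisfy, for all $k\ge1$,*
$$\mathbb E\|x_k-x^*\|^2\lesssim\theta^{-1}\kappa^{3/2}\,\beta^{(1-\theta)k}\,\|x_0-x^*\|^2 .$$

*Proof.* Let $G$ be the matrix in (2.1) for a random batch $S$, and let $\bar G$ be the same expression with $H$ in place of $\widehat M_S$. We have $(1-\sqrt\beta)^2/\sqrt\beta\le1/(16\kappa)\le h^2/16$. So both matrices are admissible, and with $\alpha'=\alpha/\sqrt\beta$,
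$$\bar G\succeq\tfrac78\alpha'H\gtrsim\kappa^{-1}I,\qquad N\succeq\alpha'(H+\lambda I).\tag{3.3}$$

Put $W=\alpha'(M_S-H)$, which has mean zero. By (3.3), $\delta\le\|X\|$, with $X$ as in Lemma 2.3. Call the batch *good* if $\|X\|\le\frac12$, and let $\pi$ be the probability that it is not. A good batch has $M_S\preceq2\lambda_{\max}I$. The cap is then inactive, and $W=G-\bar G$.

*One holding period.* Fix a state $\xi$. Lemma 2.3 and (3.3) give $\mathbb E[WN^{-1}W]\lesssim\sigma^2\bar G$. With Lemma 2.1(b) and (3.1), this yields
$$\mathbb EV_W(\xi)\lesssim\sigma^2Q(\xi).$$

For the other batches, crude bounds suffice. The squared norms $\|\cdot\|_G^2$ and $\|\cdot\|_{\bar G}^2$ always agree within a factor $O(\tau)$, and $\|\xi\|_{\bar G}^2\lesssim(\kappa/\tau^2)Q(\xi)$ by (3.3). Lemma 2.1 therefore gives, for every batch,
$$Q(\xi_t)\lesssim\kappa e^{3ht/4}Q(\xi),\qquad|\bar\Lambda_W(\xi)|\lesssim\kappa\|X\|\,Q(\xi).$$
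Since $\mathbb E\bar\Lambda_W(\xi)=0$, its expectation over the good event is $O\big(\kappa(\pi\mathbb E\|X\|^2)^{1/2}Q(\xi)\big)$.

Applying Lemma 3.2 on the good event, we conclude that
$$\mathbb EQ(\xi_T)\le(1+\varepsilon)Q(\xi),\qquad\varepsilon\lesssim\sigma^2\log(2d)+\kappa^2\pi\lesssim\frac{\theta\tau}{C_0\sqrt\kappa}.$$
The last step uses Lemma 2.3 and the hypothesis on $B$, for $C_0\ge20$. In the same way, $\mathbb EQ(\xi_t)\le C_1Q(\xi)$ for all $t\le\tau$, with an absolute constant $C_1\ge1$.

Let $t_0=\tau/(2C_1)$. Then $\mathbb E[Q(\xi_T);\,T\le t_0]\le Q(\xi)/2$. Splitting at $t_0$ and taking $C_0$ large, we find an absolute $c_1>0$ with
$$\mathbb E\big[\beta^{\theta T}Q(\xi_T)\big]\le\Big(1+\varepsilon-\frac{1-\beta^{\theta t_0}}2\Big)Q(\xi)\le\Big(1-\frac{c_1\theta\tau}{\sqrt\kappa}\Big)Q(\xi).\tag{3.4}$$

*The whole run.* Now let $\xi_k=(y_{k+1},y_k)$ be the state of the algorithm, and let $T_1<T_2<\cdots$ be the steps after which a fresh batch is drawn. The decision made after step $k$ is independent of $\xi_k$. Iterating (3.4) gives
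$$h\sum_{k\ge1}\beta^{\theta k}\,\mathbb EQ(\xi_k)=\sum_{m\ge1}\mathbb E\big[\beta^{\theta T_m}Q(\xi_{T_m})\big]\le\frac{\sqrt\kappa}{c_1\theta\tau}\,Q(\xi_0).$$
By Lemma 2.1(b) and (3.3), $\|y_k\|^2\lesssim\kappa Q(\xi_k)$. Since $y_1=\beta^{-1/2}y_0$, we also have $Q(\xi_0)\lesssim\|x_0-x^*\|^2$. The theorem follows. ∎

**Corollary 3.4.** *There is an absolute constant $C$ with the following property. In the setting of Theorem 3.3, let $0<\epsilon<\frac12$ and*
$$k=\lceil C\sqrt\kappa\log(\kappa/\epsilon)\rceil,\qquad B\ge C\eta\big(B_\tau\log(2d)+d_\lambda\log(k/\epsilon)\big).$$
*Then Reuse-HBM without the cap satisfies $\|x_k-x^*\|\le\epsilon\|x_0-x^*\|$ with probability at least $1-\epsilon$.*

*Proof.* By Lemma 2.3, the cap acts during the first $k$ steps with probability at most $k\pi\le\epsilon/2$. For the capped iteration, apply Theorem 3.3 with $\theta=\frac12$ and Markov's inequality. ∎

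The expected number of rows drawn is at most $B(1+k/\tau)$. For the smallest permitted $B$, and up to $\eta$ and logarithms, this is
$$\lambda d_\lambda/\lambda_{\min}\asymp\sum_i\min\{\lambda_i,\lambda\}/\lambda_{\min}.$$
It is the RK count with the spectrum truncated at $\lambda$.

### 3.1 A matching lower bound

For a matrix with orthogonal rows, the iteration splits into scalar recurrences whose second moments can be found exactly. In continuous time, such calculations for randomly redrawn coefficients go back to Brissaud and Frisch [7]. For a random variable $m\ge0$ and $\lambda'>0$, define the shifted harmonic mean
$$\mathcal H(\lambda')=\big(\mathbb E(m+\lambda')^{-1}\big)^{-1}-\lambda' .$$
It is nondecreasing in $\lambda'$, by the Cauchy–Schwarz inequality.

**Lemma 3.5.** *Let $m\ge0$ take finitely many values, among them zero and a positive value. Let $m_k$ be copies of $m$, held and redrawn as in (1.2). For $\alpha>0$ and $0<\beta<1$, let*
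$$e_{k+1}=(1+\beta-\alpha m_k)e_k-\beta e_{k-1},\qquad e_1=e_0=1.$$
*Suppose $\limsup_k(\mathbb Ee_k^2)^{1/(2k)}\le\varrho_0<1$. Then:*

*(a) $\sqrt\beta\le\varrho_0$, $\ \alpha\max m\le5$, and $(1-\varrho_0)(1-\sqrt\beta)\le\alpha\,\mathbb Em$.*

*(b) $\mathbb Em\le K^2\mathcal H(\lambda')$ for all $\lambda'\ge2h(h+1-\beta)/\alpha$, where $K=(1-q\beta^2)/(h\beta)$.*

*Proof.* Rescale as in (2.1). The transition matrix is
$$Y_\zeta=\begin{bmatrix}\zeta&-1\\1&0\end{bmatrix},\qquad\zeta=\frac{1+\beta-\alpha m}{\sqrt\beta}.$$
Let $U_k(\zeta)$ be the second moment matrix of $\xi_k=(y_{k+1},y_k)$, given that the next step uses $\zeta$. Then
$$U_{k+1}(\zeta)=qY_\zeta U_k(\zeta)Y_\zeta^T+h\,\mathbb E\big[Y_\zeta U_k(\zeta)Y_\zeta^T\big].$$
This linear map preserves the cone of positive semidefinite families. By the Perron–Frobenius theorem for cones [5], its spectral radius $1/s$ has an eigenvector $U$ in the cone.

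Because $\zeta$ is not constant, $U_1(\zeta)\succeq h\,\mathbb E\xi_1\xi_1^T\succ0$. So $U_1$ dominates a multiple of $U$, and $\varrho:=\sqrt{\beta/s}\le\varrho_0$. Since $\det Y_\zeta=1$ and $\sqrt{\det}$ is concave, $\min_\zeta\det U_k(\zeta)$ is nondecreasing. Hence $s\le1$ and $\sqrt\beta\le\varrho$.

Put $r=qs$ and
$$Z=\frac{1+r}{\sqrt r},\qquad Z_0=\frac{1+s}{\sqrt s}<Z,\qquad\chi=\frac{(1-s)(1+r)}{(1+s)(1-r)}\in[0,1).$$
With $\bar U=\mathbb EU$, the eigenvalue equation reads
$$U(\zeta)=rY_\zeta U(\zeta)Y_\zeta^T+h\bar U,\qquad\bar U=s\,\mathbb E[Y_\zeta U(\zeta)Y_\zeta^T].\tag{3.5}$$
If $\bar U$ had rank one, its range would be invariant under every $Y_\zeta$. This is impossible, since an eigenvector of $Y_\zeta$ determines $\zeta$. So $\bar U\succ0$, and (3.5) shows that $\sqrt r\,Y_\zeta$ has spectral radius below one. Equivalently, $|\zeta|<Z$. In particular,
$$\alpha m<1+\beta+(1+r)\varrho/\rho<5 .$$

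Write $a=U_{11}$, normalize so that $\mathbb Ea=1$, and put $t=\mathbb E[\zeta a]\in(-Z,Z)$. The other entries of (3.5) give
$$U_{22}=hs+ra,\qquad(1+r)U_{12}=\frac{hst}{1+s}+r\zeta a .$$
Substituting these into the $(1,1)$ entry, we obtain
$$(Z^2-\zeta^2)\,a=Z^2-\chi Z_0^2-(1-\chi)\,t\zeta .$$
Define $\zeta_\pm$ by $(Z\mp\zeta_\pm)^{-1}=\mathbb E(Z\mp\zeta)^{-1}$. Jensen's inequality gives $\zeta_-<\mathbb E\zeta<\zeta_+$. Dividing the last display by $Z\mp\zeta$ and averaging gives $\zeta_\pm=(tZ\pm\chi Z_0^2)/(Z\pm\chi t)$. Therefore
$$\zeta_+-\zeta_-=\frac{2\chi Z(Z_0^2-t^2)}{Z^2-\chi^2t^2},\qquad Z_0-\zeta_\pm=\frac{(Z_0-t)(Z\mp\chi Z_0)}{Z\pm\chi t}.$$
The first identity forces $|t|<Z_0$. Also $(1+\chi)/(1-\chi)=(1-qs^2)/(hs)\le K$, because $s>\beta$. The second identity then yields
$$0<Z_0-\zeta_+\le Z_0-\mathbb E\zeta\le K^2(Z_0-\zeta_+).\tag{3.6}$$

It remains to translate (3.6). We have $\sqrt\beta Z_0=1+\beta-\Delta$, where
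$$\Delta=(1-\varrho)(1-\beta/\varrho)\ge(1-\varrho_0)(1-\sqrt\beta).$$
Define $\lambda_0$ by $\sqrt\beta Z=1+\beta+\alpha\lambda_0$. It is positive because $\zeta<Z$ when $m=0$. Since $r\ge q\beta$,
$$\alpha\lambda_0\le(1-\rho)(1-\rho\beta)/\rho\le2h(h+1-\beta).$$
Now (3.6) reads $0<\alpha\mathbb Em-\Delta\le K^2(\alpha\mathcal H(\lambda_0)-\Delta)$, which gives the remaining claims. ∎

**Theorem 3.6.** *For each $c>0$ there are $c'>0$ and $\kappa_0$ with the following property. Let $A=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d})$, $\kappa\ge\kappa_0$ and $2\le\tau\le\sqrt\kappa$. Suppose that for some $\alpha>0$, $0<\beta<1$ and positive probabilities $p_i$, the capped Reuse-HBM iterates satisfy*
$$\limsup_k\big(\mathbb E\|x_k-x^*\|^2\big)^{1/(2k)}\le1-c/\sqrt\kappa\qquad\text{for every }x_0 .$$
*Then*
$$Bp_i\ge c'\,\frac{\sqrt\kappa}\tau\,\frac{\lambda_i}{\lambda_i+\lambda}\quad\text{whenever }p_i\le\tfrac12,\qquad\text{and hence}\qquad B\ge c'\,\frac{\sqrt\kappa}\tau\,(d_\lambda-1).$$

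The first inequality shows that the ridge scores in Assumption 1.1 are also needed.

*Proof.* In this proof, constants may depend on $c$. Coordinate $i$ follows the recurrence of Lemma 3.5 with
$$m=\min\{\lambda_iJ/n_i,\,2\lambda_{\max}\},\qquad J\sim\mathrm{Bin}(B,p_i),\qquad n_i=Bp_i .$$
Note that $\mathbb Em\le\lambda_i\le\max m$.

Part (a) for the first and last coordinates gives
$$c^2\le\alpha\lambda_{\max}\le5,\qquad1-\beta\le10/(c\sqrt\kappa).$$
So for large $\kappa$ we have $K^2-1\lesssim\tau/\sqrt\kappa$, and part (b) applies with some $\lambda'\asymp\lambda$. With $m'$ an independent copy of $m$, it states that
$$\Gamma:=\frac{\mathbb Em}{\mathcal H(\lambda')}-1=\frac{\mathbb E\dfrac{(m-m')^2}{(m+\lambda')(m'+\lambda')}}{2\,\mathbb E\dfrac m{m+\lambda'}}\lesssim\frac\tau{\sqrt\kappa}.\tag{3.7}$$
We now bound $\Gamma$ from below when $p_i\le\frac12$.

Suppose $n_i<\frac12$. Then $\mathbb P(m=0)\ge\frac12$. Keeping only the terms in which one of $m,m'$ is zero gives
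$$\Gamma\ge\frac{\min\{\lambda_i/n_i,\,2\lambda_{\max}\}}{2\lambda'}\gtrsim\min\Big\{\frac{\lambda_i}{n_i\lambda},\,\tau^2\Big\}.$$
For large $\kappa$, (3.7) forces the first term to be the minimum, and the claim follows.

Suppose $n_i\ge\frac12$. Then $\nu=\operatorname{Var}J\ge n_i/2\ge\frac14$, so $\mathbb E(J-n_i)^4\le7\nu^2$. Hölder's inequality gives $(\mathbb E|J-n_i|)^2\ge\nu/7$. For $\hat J=\min\{J,2n_i\}$, it follows that
$$\operatorname{Cov}(J,\hat J)\ge\mathbb E(n_i-J)_+^2\ge\nu/28,$$
and hence $\operatorname{Var}\hat J\gtrsim n_i$. Truncating $m$ and $m'$ at $2\lambda_i$ can only decrease the numerator in (3.7). The numerator is therefore at least of order $\lambda_i^2/(n_i(\lambda_i+\lambda)^2)$. By Jensen's inequality, the denominator is $O(\lambda_i/(\lambda_i+\lambda))$. Thus $\Gamma\gtrsim\lambda_i/(n_i(\lambda_i+\lambda))$, and the claim follows again.

At most one index has $p_i>\frac12$. Summing over the others gives the bound on $B$. ∎

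**Remark 3.7.** For comparison, the same calculation recovers the fresh-batch barrier of [17] on these matrices. Take $\tau=1$ and no cap. Then (3.5) reduces to $\operatorname{Var}\zeta=\chi(Z_0^2-(\mathbb E\zeta)^2)$. This gives the last inequality of Lemma 3.5(a), together with $\alpha\operatorname{Var}m\le4(1-\beta)\mathbb Em$. Since $\operatorname{Var}m/\mathbb Em=\lambda_i(1-p_i)/(Bp_i)$, summing over $i$ yields
$$B\ge c\,(d\bar\kappa-\kappa)/(8\sqrt\kappa).$$

## 4 Examples

We evaluate (1.3) on three kinds of spectra, omitting $\eta$ and logarithms.

### 4.1 Outlying eigenvalues

Fix $\ell$ and let $\Sigma=\sum_{i>\ell}\lambda_i$. If $\lambda_{\min}\le\Sigma/\ell\le\lambda_{\max}/4$, we may choose $\tau$ so that $\lambda=\Sigma/\ell$. Then $d_\lambda\le2\ell$, and
$$B_\tau\le2\sqrt{\ell\,\Sigma/\lambda_{\min}} .$$
The method draws about $\Sigma/\lambda_{\min}$ rows. Neither count depends on the $\ell$ largest eigenvalues, although (1.1) uses no preconditioner and solves no subproblem.

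A flat tail gives the last line of Table 1. The number of row products is then $\sqrt{\ell d\kappa}$, smaller than that of RK by a factor $\sqrt{\ell\kappa/d}$.

For $\ell=2$ and $\kappa=d^2$, fresh batches need $B\gtrsim d$ on the matrix of Remark 3.7. A permanent batch needs $B\ge d$ just to determine $x^*$. Holding each batch for about $\sqrt d$ steps lowers the requirement to $\sqrt d$.

### 4.2 Power laws

If $\lambda_i=i^{-a}$ with $a>1$, then, with constants depending on $a$,
$$d_\lambda\asymp\tau^{2/a},\qquad B_\tau\asymp d^{a/2}\tau^{2/a-1}.$$
Reuse lowers the critical batch size when $a>2$ and raises it when $a<2$.

### 4.3 A harmful holding time

Let $\lambda_1=\lambda_2=d^2$, $\lambda_d=1$, and let all other eigenvalues equal $d$. Then $B_2\asymp B_{\sqrt\kappa}\asymp d$. At $\tau=\sqrt d$, the period of the middle cluster, $B_\tau\asymp d^{3/2}$. By Theorem 3.6, no retuning avoids this increase on the diagonal matrix with this spectrum.

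## 5 Conclusion

The batch size needed to accelerate heavy ball momentum depends on how the holding time compares with the periods of the modes. Formula (1.3) gives this dependence for each spectrum, in the worst case over matrices.

Our bounds differ by a logarithm, the lower bound is in mean square, and we have not optimized the constant in the rate. Lemma 3.1 uses geometric holding times in an essential way. Fixed holding times, batches refreshed a few rows at a time, and inconsistent systems remain open. The adiabatic viewpoint [4] suggests that replacing batches gradually could reduce the cost of the fast modes further.
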